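# Error-free trivial two-stage group testing for complexes with limited overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Gamma$ be an unknown family of at most $d$ $k$-subsets, or complexes, of a population of size $t$, any two of which share at most $k-r$ elements. A pool tests positive if it contains a complex. For fixed $k$, the probabilistic trivial two-stage algorithm of Macula, Rykov and Yekhanin finds most of the complexes with $O(d^{k/r}\log t)$ tests. We ask how many tests a trivial two-stage algorithm needs in the worst case if it must always find them all.

For fixed $k\ge r\ge2$ and $d^{1+(k-1)/r}\le t\le d^{O(1)}$, the answer is $\Theta(d^{1+(k-1)/r})$. For disjoint complexes this is $\Theta(d^{2-1/k})$. For every $t\ge kd$ we determine the trade-off between the two stages, up to a factor $O(\log t)$ in the first. The extra cost comes from the triviality of the second stage: if that stage may use arbitrary pools, then $O(d^{k/r}\log t)$ tests always suffice.

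## 1. Group testing for complexes without error

A screening experiment is easiest to run when all of its pools are prepared in advance and only a few individual checks remain afterwards. Such a procedure is called a trivial two-stage algorithm. In classical group testing this convenience costs only a constant factor: $O(d\log (t/d))$ tests always identify $d$ positives among $t$ objects. See [6]. Macula, Rykov and Yekhanin [9] gave a trivial two-stage algorithm for complexes, but it is probabilistic and may miss some of them. This paper determines the cost of removing that possibility. Earlier work is discussed in Section 6.

Write $[t]=\{1,\dots,t\}$ for the population. A *pool* is a subset of $[t]$, and a *design* is a list of pools. The members of the unknown family $\Gamma$ of $k$-sets are the *complexes*. A pool is *positive* if it contains a complex and *negative* otherwise.

Throughout, $k\ge2$ and $1\le r\le k$ are fixed, $t\ge kd$, and $d$ is sufficiently large. Unless stated otherwise, the positive constants $c,C$ and all implied constants depend only on $k$.

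**Definition 1.** A family $\Gamma$ of $k$-sets is *admissible* if $|\Gamma|\le d$ and $|S\setminus T|\ge r$ for all distinct $S,T\in\Gamma$.

This is the overlap condition of [9, Section 6]. For $r=1$ it imposes nothing. For $r=k$ it says that the complexes are disjoint, as random complexes almost always are when $t/d^2\to\infty$.

By [9, Section 6], each complex of an admissible family is separated from the others by one of $m$ random rows of density $p$ with probability at least $1-(1-p^k(1-p^r)^{d-1})^m$. Take $p=d^{-1/r}$ and a $k$-disjunct matrix with $O(\log t)$ rows. The algorithm of [9] then identifies an expected 99% of the complexes with $O(d^{k/r}\log t)$ tests.

**Definition 2.** A *trivial two-stage algorithm* tests the pools of a fixed design and then makes *confirmatory tests*, each on a single $k$-set. It is *error-free* if it identifies every admissible family. Let $L(n)$ be the least worst-case number of confirmatory tests of an error-free algorithm with at most $n$ first-stage pools. Put
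$$N=\min_n\,(n+L(n)),\qquad n_0=d^{1+(k-1)/r}.$$

Our main result, Theorem 2, gives $N=\Theta(n_0)$ when $r\ge2$ and $n_0\le t\le d^a$, with $a$ fixed. For all $r$ and all $t\ge n_0$, it determines $N$ within a factor $O(\log d)$. Theorem 1 describes how $L(n)$ grows when the first stage is shortened. Theorem 3 treats an unrestricted second stage.

The following quantities describe the trade-off.

**Definition 3.** A *step* is a pair of integers $(i,s)$ with $1\le i<k$ and $1\le s\le d^{1/\max(r,i+1)}$. For each step put
$$
n(i,s)=\begin{cases} d^{1+(k-i)/r}/s & \text{if } i<r,\\ (d/s)^{k/i} & \text{if } i\ge r.\end{cases}
$$

Note that $n(1,1)=n_0$. As the steps are taken in lexicographic order, $n(i,s)$ descends from $n_0$ to $\Theta(d)$, and consecutive values differ by a bounded factor.

## 2. Masking a pooling design

In this section we fix an arbitrary design with $n$ pools.

**Definition 4.** A family $\Gamma_0$ *masks* a $k$-set $S\notin\Gamma_0$ if $\Gamma_0\cup\{S\}$ is admissible and every pool containing $S$ contains a member of $\Gamma_0$.

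In that case $\Gamma_0$ and $\Gamma_0\cup\{S\}$ have the same first-stage outcomes, and $S$ is the only confirmatory test that distinguishes them. So on input $\Gamma_0$, an error-free algorithm must test every masked set. This is true even if it chooses its confirmatory tests one at a time.

We build $\Gamma_0$ in two parts. A random part deals with the large pools, and a second part is fitted to the pools that remain. Fix a step $(i,s)$, and put $\rho=\max(r,i)$ and $\ell=\lfloor d/8\rfloor$. Note that $s\le\sqrt d\le\ell$.

**Definition 5.** A *frame* consists of $s$ distinct $(k-i)$-sets called *kernels*, a $(k-\rho)$-subset of each kernel called its *core*, and a family $\Gamma_0$ of $k$-sets. Each member of $\Gamma_0$ is the union of a core and a $\rho$-set called its *petal*. The petals are disjoint from one another and from all kernels. We also require the following.

- If $i<r$, the kernels have a common core and are otherwise disjoint, and $\Gamma_0$ has $g=\ell$ members.
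- If $i\ge r$, the kernels are disjoint and equal to their cores, and each is the core of $g=\lfloor \ell/s\rfloor$ members.

A pool is *open* if it contains a kernel but no member of $\Gamma_0$.

A *random frame* is the image of a fixed frame under a uniformly random permutation of $[t]$.

**Lemma 1.** *The expected number of open pools for a random frame is at most $Cdn/n(i,s)$.*

**Proof.** Put $j=k-i$. Consider one kernel $K$ and one pool $P$, with $|P|=xt$. We claim that
$$\operatorname{Prob}(P\text{ contains }K\text{ and no member of }\Gamma_0)\le Cg^{-j/\rho}. \tag{1}$$
By symmetry we may fix the frame and let $P$ be a uniformly random set of its size. We have $\operatorname{Prob}(K\subseteq P)\le x^j$. If $|P|<2k$, then $x<2/d$, and (1) follows.

Suppose $|P|\ge2k$. Given $K\subseteq P$, the set $P\setminus K$ is a uniform $m$-subset of $[t]\setminus K$, where $m=|P|-j\ge xt/2$. Let $\pi(m)$ be the probability that such a subset contains none of the $g$ petals attached to the core of $K$. The function $\pi$ is non-increasing.

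Now select each element of $[t]\setminus K$ independently with probability $x/4$. By Markov's inequality, at most $m$ elements are selected with probability at least $1/2$. Hence $\pi(m)/2\le(1-(x/4)^\rho)^g$. With $y=g(x/4)^\rho$, the probability in (1) is therefore at most
$$2x^je^{-y}=2\cdot4^j\,g^{-j/\rho}\,y^{j/\rho}e^{-y}\le Cg^{-j/\rho}.$$

Summing (1) over all pools and kernels gives $Cnsg^{-j/\rho}$. In both cases of Definition 5, $sg^{-j/\rho}=O(d/n(i,s))$. $\square$

**Proposition 1.** *If $(i,s)$ is a step and $n\le c\,n(i,s)$, then $L(n)\ge c\,st^i$.*

**Proof.** For small $c$, Lemma 1 gives a frame with at most $\ell$ open pools. Mark the elements of its kernels and petals as *used*. Treat each open pool $P$ in turn, as follows.

- If $P$ has at least $\rho$ unused elements, choose $\rho$ of them as a new petal and mark them as used. Add to $\Gamma_0$ the union of this petal with the core of a kernel contained in $P$.
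- Otherwise, mark all unused elements of $P$ as used.

At the end $|\Gamma_0|\le2\ell$, and at most $k(s+2\ell)\le3kd/8<t/2$ elements are used. Every pool that contains a kernel and an unused element now contains a member of $\Gamma_0$.

Let $S$ consist of a kernel and $i$ unused elements. The petal of each member of $\Gamma_0$ has $\rho\ge r$ elements and is disjoint from $S$ and from the other members. So $\Gamma_0\cup\{S\}$ is admissible, and $S$ is masked. There are at least $s\binom{\lceil t/2\rceil}{i}$ such sets $S$. $\square$

In a large population, one new complex can be made to lie in several open pools at once.

**Proposition 2.** *If $t\ge d^{3k}$ and $n\le c\,n_0\ln t/\ln d$, then $L(n)\ge t/2$.*

**Proof.** Put $h=\lfloor\ln t/(2k\ln d)\rfloor$ and $w=\ell h$. Then $h\ge\ln t/(4k\ln d)$. Take a random frame for the step $(1,1)$, and let $K$ be its kernel. For small $c$, Lemma 1 and Markov's inequality show that there are at most $w$ open pools with probability at least $3/4$.

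Introduce $w$ labelled dummy pools, each equal to $[t]$. When there are at most $w$ open pools, complete them with dummies to a list of exactly $w$ pools. Split this list uniformly at random into $\ell$ groups of size $h$. Every listed pool contains $K$.

Call a set of $h$ of the $n+w$ pools *thin* if their intersection has fewer than $kd$ elements. Since $K\ne\emptyset$, the intersection of a given thin set contains $K$ with probability at most $kd/t$. A set of $h$ listed pools is one of the groups with probability $\ell/\binom wh$. So the expected number of thin groups is at most
$$\binom{n+w}{h}\,\frac{kd}{t}\,\frac{\ell}{\binom wh}\le\Big(\frac{e(n+w)}{w}\Big)^h\frac{kd^2}{t}\le d^{kh}\,\frac{kd^2}{t}\le\frac{kd^2}{\sqrt t}<\frac14 .$$
Here we used $n/w=O(n_0/d)=O(d^{k-1})$. Thus some frame has at most $w$ open pools and a splitting with no thin group.

Mark the kernel and petals of this frame as used. For each group in turn, choose a new petal of unused elements in its intersection, mark it as used, and add its union with the core to $\Gamma_0$. This is possible because the intersection has at least $kd$ elements, while at most $3kd/8$ elements are ever used.

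Now every pool containing $K$ contains a member of $\Gamma_0$. As before, $K\cup\{u\}$ is masked for each of the at least $t/2$ unused elements $u$. $\square$

## 3. Pooling and decoding

A $k$-set is a *candidate* if it lies in no negative first-stage pool. Every complex is a candidate, and we call the other candidates *false*. Adding pools to a design can only remove candidates.

**Algorithm 1.** Test the pools of the design. Then test each candidate, and output the candidates that are positive.

This algorithm is error-free for every design. To bound the number of candidates, we show that each of them contains a set from a short list.

**Definition 6.** Let $2\le q\le t$ be an integer. A family $\mathcal G$ of $k$-sets is *$q$-sparse* if every set $A$ with $|A|\le k$ lies in at most $q^{k-|A|}$ members. If equality holds, then $A$ is *saturated* in $\mathcal G$.

The saturated $k$-sets are exactly the members of $\mathcal G$. If $\mathcal G$ is a maximal $q$-sparse subfamily of $\mathcal F$, then every member of $\mathcal F$ contains a set saturated in $\mathcal G$. Otherwise that member could be added.

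Given $q$, put $p=1/(4^{k+1}q)$. A *random pool* contains each element independently with probability $p$.

**Lemma 2.** *Let $\mathcal G$ be $q$-sparse.*

*(a) At most $\binom kj|\mathcal G|q^{-j}$ sets of size $k-j$ are saturated. If $|\mathcal G|<q^{i+1}$, then every saturated set has at least $k-i$ elements, and at most $2^k|\mathcal G|(t/q)^i$ of the $k$-sets contain a saturated set.*

*(b) Let $S$ be any $k$-set. Given that a random pool contains $S$, the probability that it contains a saturated set $A\not\subseteq S$ is at most $1/4$.*

**Proof.** A saturated $(k-j)$-set lies in $q^j$ members, and each member has $\binom kj$ subsets of that size. Also, a $(k-j)$-set lies in at most $t^j$ of the $k$-sets. These facts give (a).

For (b), fix $B\subseteq S$ and $j\ge1$. Consider the saturated sets $A$ with $A\cap S=B$ and $|A\setminus S|=j$. Each lies in $q^{k-|B|-j}$ of the at most $q^{k-|B|}$ members that contain $B$. Each member contains at most $\binom kj$ such sets. So there are at most $\binom kjq^j$ of them. Summing over $B$ and $j$, the probability is at most
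$$2^k\sum_{j\ge1}\binom kj(qp)^j\le4^kqp=\tfrac14.\qquad\square$$

**Lemma 3.** *For every integer $M\ge1$ there is a design with $O((d+M)q^k\ln t/M)$ pools that has the following property. Let $\Gamma$ be any family of at most $d$ complexes, and let $\Gamma'$ be a maximal $q$-sparse subfamily of $\Gamma$. Let $\mathcal F$ consist of the candidates that contain no set saturated in $\Gamma'$. Then every $q$-sparse subfamily of $\mathcal F$ has fewer than $M$ members.*

**Proof.** Take $n=\lceil4k(d+M)\ln t/(Mp^k)\rceil$ independent random pools. Consider a pair $(\Gamma',\mathcal G)$ of $q$-sparse families such that $|\Gamma'|\le d$, $|\mathcal G|=M$, and no member of $\mathcal G$ contains a set saturated in $\Gamma'$. Say that a pool *serves* the pair if it contains exactly one member of $\mathcal G$ and no set saturated in $\Gamma'$.

Fix $S\in\mathcal G$ and apply Lemma 2(b) to both families. A random pool contains $S$ and serves the pair with probability at least $p^k/2$. These events are disjoint for different $S$. So the probability that no pool serves the pair is at most
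$$\exp(-nMp^k/2)\le t^{-2k(d+M)}.$$
There are at most $t^{k(d+M)}$ pairs. Hence some design serves all of them.

Take this design, and let $\Gamma,\Gamma',\mathcal F$ be as in the statement. Suppose that $\mathcal F$ has a $q$-sparse subfamily $\mathcal G$ of size $M$. Every complex contains a set saturated in $\Gamma'$, so a pool that serves $(\Gamma',\mathcal G)$ is negative. But this pool contains a candidate, which is a contradiction. $\square$

**Corollary 1.** *Suppose $q^r>d$ and $\Gamma$ is admissible. For the design of Lemma 3, every $q$-sparse family of false candidates has fewer than $M$ members.*

**Proof.** A set $A$ with $k-r<|A|<k$ lies in at most one complex. A set with $|A|\le k-r$ lies in at most $d<q^r$ complexes. So the only sets saturated in $\Gamma'$ are its members, and every false candidate belongs to $\mathcal F$. $\square$

## 4. Analysis of the trade-off

**Theorem 1.** *Let $k\ge2$ and $1\le r\le k$ be fixed, let $d$ be sufficiently large, and let $t\ge kd$. For every step $(i,s)$,*
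$$L(n)\ge c\,st^i\quad\text{if } n\le c\,n(i,s),$$
$$L(n)\le C\,st^i\quad\text{if } n\ge C\,n(i,s)\ln t.$$

**Proof.** The first statement is Proposition 1. For the second we use Algorithm 1 with the design of Lemma 3.

Suppose $i<r$. Take $q=\lfloor d^{1/r}\rfloor+1$ and $M=sq^i$. Since $s<q$, we have $M<q^{i+1}\le q^r=O(d)$. So the design has $O(dq^{k-i}\ln t/s)=O(n(i,s)\ln t)$ pools. By Corollary 1, a maximal $q$-sparse family of false candidates has fewer than $M$ members. Every false candidate contains a set saturated in this family. By Lemma 2(a), there are at most $d+2^kst^i=O(st^i)$ candidates in all.

Suppose $i\ge r$. Take $q=\lfloor(d/s)^{1/i}\rfloor+1$ and $M=d$. The design has $O(q^k\ln t)=O(n(i,s)\ln t)$ pools. Since $s\le d^{1/(i+1)}$, we have $s<q$, and so $d<sq^i<q^{i+1}$. Let $\Gamma'$ and $\mathcal F$ be as in Lemma 3, and let $\mathcal G$ be a maximal $q$-sparse subfamily of $\mathcal F$. Every candidate contains a set saturated in $\Gamma'$ or in $\mathcal G$, and both families have at most $d$ members. By Lemma 2(a), there are at most $2^{k+1}d(t/q)^i\le2^{k+1}st^i$ candidates. $\square$

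In a small population it pays to leave more work to the second stage.

**Corollary 2.** *Suppose $r=k$ and $kd\le t\le d^{2-1/k}$. Then $cF\le N\le CF\ln t$, where*
$$F=\max\Big\{d^{2-2/k},\ \sqrt{t\,d^{2-1/k}}\Big\}.$$

**Proof.** Put $x=\sqrt{n_0/t}\ge1$ and $s=\lfloor\min(x,d^{1/k})\rfloor$. Then $F\le n(1,s)\le2F$ and $st\le F$, so Theorem 1 gives the upper bound.

If $x\le d^{1/k}$, then $st\ge F/2$, and the step $(1,s)$ also gives the lower bound. If $x>d^{1/k}$, then $k\ge3$, because $x\le d^{1/4}$ when $k=2$. In this case $F=n(2,1)\le t^2$, and the step $(2,1)$ gives the lower bound. $\square$

**Example 1.** Take $r=k$ and $d=\lfloor t/k\rfloor$, so that $\Gamma$ is an arbitrary family of disjoint $k$-sets. Within a factor $O(\log t)$, the value of $N$ is $t^{5/4}$ for $k=2$ and $t^{2-2/k}$ for $k\ge3$.

## 5. A class of algebraic pooling designs

The random pools of Section 3 cost a factor $\ln t$. To remove it at the step $(1,1)$, we assign a polynomial to each element, as in the Reed–Solomon construction of [9]. Our polynomials have several variables, and the pools correspond to points.

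**Lemma 4.** *For all positive integers $z$ and $a$ there is a constant $b\ge2$ with the following property. For every sufficiently large prime $Q$ and every $t\le Q^a$, there is a design with $Q^z$ pools in which the number $\nu(U)$ of pools containing a set $U$ satisfies*
$$\nu(U)\ge\tfrac12Q^{z-|U|}\ \text{ if }|U|<z,\qquad \nu(U)\le bQ^{z-|U|}\ \text{ if }|U|\le z. \tag{2}$$

**Proof.** Put $D=2(az+1)$ and $b=D^z$. For each $u\in[t]$, choose independently a uniformly random polynomial $f_u\in\mathbb F_Q[x_1,\dots,x_z]$ of degree at most $D$. The pool of a point $x\in\mathbb F_Q^z$ is $\{u:f_u(x)=0\}$.

*Sets with $|U|<z$.* Given at most $D$ distinct points, a product of fewer than $D$ affine functions takes the value $1$ at any chosen one and $0$ at the others. So the values of $f_u$ at these points are independent and uniform. Hence $\nu(U)$ is a sum of $D$-wise independent indicators, with mean $\mu=Q^{z-|U|}\ge Q$.

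Expand $E(\nu(U)-\mu)^D$ as a sum over $D$-tuples of points. A term vanishes unless each of its points occurs at least twice. The terms with a given pattern of repetitions and $j\le D/2$ distinct points contribute at most $\mu^j$. There are at most $D^D$ patterns, so the moment is at most $D^D\mu^{D/2}$. By Markov's inequality,
$$\operatorname{Prob}(|\nu(U)-\mu|>\mu/2)\le(2D)^DQ^{-D/2}. \tag{3}$$

*Sets with $|U|=z$.* We work over the algebraic closure of $\mathbb F_Q$ and use Bézout's inequality [8]: the common zero set of $j$ polynomials of degree at most $D$ has at most $D^j$ irreducible components.

Let $W$ be an irreducible variety of positive dimension. Some coordinate, say $x_1$, takes infinitely many values on $W$. Fix all coefficients of $f_u$ except those of $1,x_1,\dots,x_1^D$. At most one choice of these makes $f_u$ vanish identically on $W$, since two such choices would differ by a non-zero polynomial in $x_1$ with infinitely many roots. So $f_u$ vanishes identically on $W$ with probability at most $Q^{-D-1}$. When it does not, its zero set in $W$ has smaller dimension than $W$.

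Expose the polynomials $f_u$, $u\in U$, one at a time. Except with probability $zD^zQ^{-D-1}$, none of them vanishes identically on a positive-dimensional component of the common zero set of its predecessors. In that case the common zero set of all $z$ polynomials is finite, and Bézout's inequality gives $\nu(U)\le D^z$.

There are at most $(2Q^a)^z$ sets $U$ with $|U|\le z$. By (3) and the last paragraph, (2) fails for one of them with probability $O_{a,z}(1/Q)$. $\square$

**Proposition 3.** *Let $r\ge2$ and $z=k+r-1$. Suppose that a design satisfies (2), with $Q\ge2^{k+3}b$ and $Q^r>32b^2d$. Then for every admissible $\Gamma$, each $(k-1)$-set lies in fewer than $Q$ false candidates.*

**Proof.** Put $\lambda=\lfloor Q/(2b)\rfloor\ge Q/(4b)$. Suppose that a $(k-1)$-set $K$ lies in distinct false candidates $S_1,\dots,S_\lambda$. Let $\mathcal P$ consist of the pools that contain at least one $S_j$. By (2) and inclusion–exclusion,
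$$|\mathcal P|\ge\tfrac12\lambda Q^{r-1}-\binom\lambda2bQ^{r-2}\ge\tfrac14\lambda Q^{r-1}.$$
Every pool in $\mathcal P$ is positive, so it contains a complex $T$ as well as $K$.

If $|T\setminus K|\ge r$, then $|T\cup K|\ge z$, and $T$ lies in at most $b$ pools of $\mathcal P$.

By admissibility, the complexes with $|T\setminus K|<r$ have distinct intersections with $K$. So there are at most $2^k$ of them. For each such $T$ and each $j$ we have $|T\cup S_j|\ge k+1$, because $S_j$ is false. Together these complexes therefore lie in at most $2^k\lambda bQ^{r-2}\le\lambda Q^{r-1}/8$ pools of $\mathcal P$.

It follows that $bd\ge\lambda Q^{r-1}/8\ge Q^r/(32b)$, contrary to our hypothesis. $\square$

**Theorem 2.** *Let $k\ge2$ and $1\le r\le k$ be fixed, let $d$ be sufficiently large, and let $t\ge d^{1+(k-1)/r}$.*

*(a) We have*
$$c\,d^{1+(k-1)/r}\,\frac{\ln t}{\ln d}\le N\le C\,d^{1+(k-1)/r}\ln t .$$

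*(b) If moreover $r\ge2$ and $t\le d^a$ for a fixed integer $a$, then*
$$N=\Theta\big(d^{1+(k-1)/r}\big).$$
*The upper bound is attained with at most $d+O(d^{1/r}\ln d)$ confirmatory tests. Here the constants, and the size required of $d$, may depend on $a$.*

**Proof.** The function $t/\ln t$ is increasing and $\ln n_0\le k\ln d$, so $t\ge n_0\ln t/(k\ln d)$. The lower bound in (a) now follows from Proposition 2 when $t\ge d^{3k}$, and from Proposition 1 with the step $(1,1)$ when $t<d^{3k}$. It implies the lower bound in (b).

Put $q=\lfloor d^{1/r}\rfloor+1$. For the upper bound in (a), use Lemma 3 with $M=q$. The design has $O(dq^{k-1}\ln t)$ pools. By Corollary 1, a maximal $q$-sparse family of false candidates has fewer than $q$ members. Its only saturated sets are then its members, so it includes every false candidate. Algorithm 1 makes fewer than $d+q$ confirmatory tests.

For (b), use Lemma 3 with $M=\lceil q\ln t\rceil$. For large $d$ we have $M\le d$ and $M<q^2$. This design has $O(dq^{k-1})=O(n_0)$ pools. Let $\mathcal G$ be a maximal $q$-sparse family of its false candidates, so that $|\mathcal G|<M$. By Lemma 2(a), every false candidate either belongs to $\mathcal G$ or contains one of at most $kM/q$ saturated $(k-1)$-sets.

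Let $b$ be given by Lemma 4 for $z=k+r-1$ and the exponent $ra$. Choose a prime $Q$ with
$$(32b^2d)^{1/r}<Q\le2(32b^2d)^{1/r}.$$
Then $t\le Q^{ra}$. Add the $Q^z=O(n_0)$ pools of Lemma 4 to the first stage. By Proposition 3, the combined design has at most $M+kMQ/q=O(d^{1/r}\ln d)$ false candidates. $\square$

**Example 2.** Take $d$ disjoint 4-complexes in a population of size $t=d^3$. The algorithm of [9] finds most of them with $O(d\log d)$ tests. The best error-free trivial two-stage algorithm uses $\Theta(d^{7/4})$ tests, of which only $d+O(d^{1/4}\log d)$ need be confirmatory. If the first stage is cut to $cd^{7/4}$ pools, then $\Omega(d^3)$ confirmatory tests become necessary.

## 6. Remarks

For $r\ge2$ and $n_0\le t\le d^{O(1)}$, Theorem 2 shows that an error-free trivial two-stage algorithm needs $\Theta(d^{1-1/r}/\log d)$ times the $d^{k/r}\log t$ tests that suffice in [9]. This factor disappears if the second stage may use larger pools.

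**Theorem 3.** *Let $k\ge2$ and $1\le r\le k$ be fixed, let $d$ be sufficiently large, and let $t\ge kd$. There is a deterministic two-stage algorithm, with arbitrary pools in both stages, that identifies every admissible family. It makes $O(d^{k/r}\ln t)$ tests in the first stage and $O(d\ln t)$ tests in the second.*

**Proof.** Use Lemma 3 with $q=\lceil(2d)^{1/r}\rceil$ and $M=d$. After the first stage, choose a maximal $q$-sparse family $\mathcal H$ of candidates. By Corollary 1, $|\mathcal H|<2d\le q^r$. So each set saturated in $\mathcal H$ has more than $k-r$ elements and lies in at most one complex. Every candidate contains a saturated set.

Take $m=\lceil2(k+2^k+1)p^{-k}\ln t\rceil$ random pools. Consider a candidate $S$ and a set $E\subseteq[t]\setminus S$ with $|E|\le2^k$. Call a pool *good* for $(S,E)$ if it contains $S$, misses $E$, and contains no saturated set $A\not\subseteq S$. By Lemma 2(b), a random pool is good with probability at least $p^k(3/4-2^kp)\ge p^k/2$. There are at most $t^{k+2^k}$ pairs $(S,E)$, so all of them have a good pool with probability at least $1-1/t$.

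By Lemma 2(a), the expected number of the $m$ pools that contain a saturated set is at most
$$m\sum_{j=0}^k\binom kj\,2d\,q^{-j}p^{k-j}=O(d\ln t).$$
By Markov's inequality, there is a list in which every pair has a good pool and only $O(d\ln t)$ pools contain a saturated set. Fix one such list for each first-stage outcome, and test those pools in the second stage. They include all the good pools.

Let $S$ be a false candidate. At most $2^k$ complexes contain a saturated subset of $S$. Form $E$ by choosing from each of them an element outside $S$. A complex inside a good pool for $(S,E)$ would contain a saturated subset of $S$, and so would meet $E$. This is impossible, so the pool is negative. Thus the second stage removes exactly the false candidates. $\square$

The lower bounds do not rely on uncertainty about the number of complexes. If $t\ge3kd$, the families $\Gamma_0$ of Section 2 can be enlarged to $d-1$ members by adding disjoint $k$-sets of unused elements, and at least $t/2$ elements stay unused. An algorithm that knows $|\Gamma|=d$ must still test all but one of the masked sets.

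Apart from [9], the closest earlier work concerns graphs. For arbitrary graphs with $d$ edges, which is our case $k=2$, $r=1$, Abasi and Bshouty [1] showed that deterministic two-round algorithms need $\Omega(d^2\log t/\log d)$ tests and that $O(d^2\log t)$ suffice. Theorem 2(a) has the same form in that case. The polynomial gap studied here appears only for $r\ge2$.

Alon, Beigel, Kasif, Rudich and Sudakov [2] studied matchings. They proved that one-stage algorithms need $\Theta(t^2)$ tests if deterministic and $\Theta(t\log t)$ if randomized, and they gave a deterministic two-round algorithm with $O(t^{3/2})$ tests. Example 1 gives $O(t^{5/4}\log t)$ with a trivial second stage and shows that this exponent is best possible for such algorithms. Balkanski, Hanguir and Wang [3] gave randomized algorithms for disjoint complexes of unrestricted size.

Several ingredients have earlier sources. Complexes with a common core are used to disable large pools in the lower bounds of [1]. The thin groups in Proposition 2 adapt the own-subset argument for cover-free families [7]. The union bound in Lemma 3 follows the selector method of [6]. Sparse families and saturated sets are related to the quasi-sunflowers of [11] and to the greedy construction in [10]. Lemma 4 is an instance of Bukh's random algebraic method [4], and graphs of this kind were constructed for the Zarankiewicz problem in [5].

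Theorem 2(a) leaves a factor $\log d$, which we have removed only for $r\ge2$ and polynomially bounded $t$. Our designs are not explicit, and our constants grow rapidly with $k$. Finally, a direct implementation of Algorithm 1 examines all $k$-sets, whereas the decoder of [9] examines single columns.
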